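# Submodular Relaxation for MRFs with Overlapping Patterns: Exactness and the Number of Dual Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodular relaxation of Osokin and Vetrov bounds an MRF energy with sparse high-order potentials by a Lagrangian dual that is evaluated with one minimum cut. They proved that it reaches the standard LP bound when no two patterns of a potential agree at any node. We give a min-cut dual that reaches this bound for all sparse potentials, and we determine how many additional multipliers a potential requires. For $P$ patterns the worst-case number is exactly $2^P-P-1$. If the order is at most $L$ and the high-order terms may be overestimated by a factor $\alpha$, the number is $\min\{L,\beta^P\}$ up to a polynomial in $P$, where $\beta=1+(\alpha-1)^{\alpha-1}/\alpha^\alpha$. The lower bounds hold for every clique-wise graph construction, however large the graph.

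**Key words:** Markov random fields, MAP-inference, Lagrangian relaxation, graph cuts, sparse potentials, lower bounds

## 1 Introduction

MAP-inference in a Markov random field (MRF) is the minimization of a sum of potentials over discrete labelings. A potential on many variables needs a compact description. A common choice is a short list of rewarded configurations, called patterns [1, 2]. Minimization remains NP-hard for such sparse potentials, so computable lower bounds are of interest.

One source of bounds is dual decomposition. The clique-wise decomposition (CWD) of Komodakis and Paragios [1] solves the standard LP-relaxation. It uses a multiplier for every clique, every node of that clique and every label.

Another source is submodularity. Building on [3], Osokin and Vetrov [4] dualize only the requirement that each node takes one label. Their submodular relaxation (SMR) has one multiplier per node. Its value is that of an explicit linear program ([4, Theorem 1], [5, Theorem 5]), which is in general weaker than the standard one. The two coincide for permuted $\mathcal P^n$ Potts potentials, whose patterns differ pairwise at every node [4, Theorem 2]. The choice of submodular function has also been studied in generalized roof duality [6] and in marginal estimation [7]. These works do not determine how much a given number of additional multipliers can improve the bound.

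Lower bounds on LP-relaxations such as [8] count inequalities. They do not answer this question either, because a min-cut oracle may contain any number of inequalities at no cost in multipliers.

In this paper we extend Theorem 1 of [4] to a family of min-cut duals ranging from SMR to the standard LP. This gives a min-cut dual equal to the CWD bound without the Potts assumption. Our main result, Theorem 2, shows that the family uses the least possible number of multipliers in the worst case among all clique-wise min-cut relaxations. The count is exact for reaching the CWD bound, and sharp up to polynomial factors for every approximation ratio. To our knowledge no such lower bounds were known.

Section 2 defines the relaxation. Section 3 identifies its value and proves the upper and lower bounds. Section 4 gives examples, and Section 5 concludes. Two binomial estimates are proved in the appendix.

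## 2 Submodular relaxation with dictionaries

Let $(\mathcal V,\mathcal C)$ be a hypergraph whose nodes take labels in a set $\mathcal K$ of size $K$, and let

$$E(X)=\sum_{i\in\mathcal V}\phi_i(x_i)+\sum_{c\in\mathcal C}\phi_c(\boldsymbol x_c).$$

Each $\phi_c$ is sparse: it equals $-w_d<0$ on the patterns $d\in\mathcal D^c$ and is zero elsewhere. We omit the index $c$ when the clique is clear. For $i\in c$ and $k\in\mathcal K$ put

$$S_{ik}=\{d\in\mathcal D^c: d_i=k\}.$$

The nonempty sets of this form are the *classes* of the potential. A potential is permuted $\mathcal P^n$ Potts exactly when all its classes are singletons.

Let $\Delta$ be the set of nonnegative $Y=(y_{ik})$ with $\sum_k y_{ik}=1$ for all $i$, and let $\Delta_c$ be its restriction to $c$. Write $\langle\phi,Y\rangle=\sum_{i,k}\phi_i(k)y_{ik}$, $z(S)=\sum_{d\in S}z_d$ and $[P]=\{1,\dots,P\}$. For a vector $v$, the binary vector $[v>\tau]$ marks the coordinates exceeding $\tau$.

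The standard LP-relaxation chooses $Y\in\Delta$ and, for each clique, a distribution on its labelings with marginals $Y$. The largest expected reward of clique $c$ is

$$G_c(Y)=\max\Big\{\sum_d w_dz_d:\ z\ge0,\ \ z(S_{ik})\le y_{ik}\ \ \forall i\in c,\ k\in\mathcal K\Big\}.\tag{1}$$

Indeed, the pattern probabilities of any such distribution are feasible in (1). Conversely, the residuals $y_{ik}-z(S_{ik})$ have the same sum at every node. They are therefore the marginals of a product measure, and adding this measure to $z$ cannot lower the reward. Define

$$B(\alpha)=\min_{Y\in\Delta}\Big(\langle\phi,Y\rangle-\alpha\sum_cG_c(Y)\Big).$$

Thus $B(1)$ is the CWD bound, and $B(\alpha)$ is that bound with the high-order terms scaled by $\alpha$.

A *dictionary* for $c$ is a family $\mathcal T$ of subsets of $\mathcal D^c$, each of size at least two. Let $\mathcal T_+$ be $\mathcal T$ together with all singletons. Introduce a binary variable $z_T$ for each $T\in\mathcal T_+$, with $z_{\{d\}}=z_d$, and put $w_T=\max_{d\in T}w_d$. We replace $\phi_c$ by

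$$f^c_\mu(Y,Z)=-\sum_dw_dz_d+\sum_{T\in\mathcal T_+}w_T\sum_{(i,k):\,T\subseteq S_{ik}}z_T(1-y_{ik})+\sum_{T\in\mathcal T}\mu_T\big(z(T)-z_T\big).\tag{2}$$

Each clique has its own variables $Z$ and multipliers $\mu$. The dual function is

$$D(\Lambda,\mu)=\min_{Y,Z\ \text{binary}}\Big(\langle\phi,Y\rangle+\sum_cf^c_\mu(Y,Z)+\sum_{i}\lambda_i\Big(\sum_ky_{ik}-1\Big)\Big).\tag{3}$$

All quadratic coefficients are nonpositive, so one minimum cut evaluates $D$. There are $|\mathcal V|+\sum_c|\mathcal T^c|$ multipliers. With empty dictionaries, (3) is the SMR dual of [4].

## 3 Theoretical properties

### 3.1 General case

**Definition 1.** *A dictionary $\alpha$-covers a set $S$ if there are weights $\theta_T\ge0$ on the sets $T\in\mathcal T_+$ contained in $S$ such that $\sum_T\theta_T\le\alpha$ and $\sum_{T\ni d}\theta_T\ge1$ for all $d\in S$.*

**Theorem 1.** *The maximum of (3) equals the minimum of $\langle\phi,Y\rangle-\sum_c\sum_{d\in\mathcal D^c}w_dz_d$ over $Y\in\Delta$ and $z\ge0$ subject, in every clique, to*

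$$z(T)\le1,\qquad z(T)\le y_{ik}\ \text{ whenever } T\subseteq S_{ik}\qquad(T\in\mathcal T_+).\tag{4}$$

*If each dictionary $\alpha$-covers all classes of its potential, then*

$$B(\alpha)\le\max D\le B(1).$$

*In particular, $\max D=B(1)$ if each dictionary consists of the classes of size at least two. For $P$ patterns and order $L$, this dictionary has at most $\min\{2^P-P-1,\ LP/2\}$ members.*

*Proof.* For $z,y\in[0,1]$ we have $\int_0^1[z>\tau](1-[y>\tau])\,d\tau=(z-y)_+$. Hence (3) is unchanged if the variables range over $[0,1]$ and each $z_T(1-y_{ik})$ is replaced by $(z_T-y_{ik})_+$. The resulting objective is convex and piecewise linear. By LP duality, $\max D$ is its minimum subject to $Y\in\Delta$ and $z_T=z(T)$.

Suppose that $T\subseteq S_{ik}$ and $z(T)-y_{ik}=\eta>0$. Decrease the variables $z_d$, $d\in T$, by $\eta$ in total. The reward falls by at most $w_T\eta$, this penalty falls by $w_T\eta$, and no other penalty grows. Treating each violated inequality in turn gives a minimizer satisfying (4). This proves the first claim.

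Every $z$ feasible in (1) satisfies (4), so $\max D\le B(1)$. Conversely, (4) and an $\alpha$-cover of $S_{ik}$ give

$$z(S_{ik})\le\sum_T\theta_Tz(T)\le\alpha y_{ik}.$$

Thus $z/\alpha$ is feasible in (1), and $\max D\ge B(\alpha)$. Finally, every member of $\mathcal T_+$ is 1-covered, and the classes at one node are disjoint. ∎

Theorems 1 and 2 of [4] are the special case of empty dictionaries.

### 3.2 The number of dual variables

We now allow any submodular construction in place of (2).

**Definition 2.** *A gadget with $r$ multipliers for a clique is a family of submodular functions $f_\mu(Y,Z)$ of the clique's label indicators and finitely many auxiliary binary variables. The parameter $\mu$ ranges over a nonempty polyhedron $M\subseteq\mathbb R^r$, and $f_\mu$ is affine in $\mu$. It is a cut gadget if every $f_\mu$ has degree at most two.*

This permits dualized equations, dualized inequalities and multipliers acting on edge capacities. The node multipliers $\Lambda$ are not counted in $r$. Put

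$$g_\mu(Y)=-\min_Zf_\mu(Y,Z),\qquad \hat g_\mu(Y)=\int_0^1g_\mu([Y>\tau])\,d\tau,\qquad H(Y)=\inf_{\mu\in M}\hat g_\mu(Y).$$

Partial minimization preserves submodularity, so the Lovász extension $\hat g_\mu$ is concave in $Y$ [9]. It is also convex and piecewise linear in $\mu$.

Wherever $H$ is finite, the infimum is attained in a fixed finite set $M_0\subseteq M$. To see this, split $M$ into finitely many polyhedra on which all values of $g_\mu$ are affine, and take one point from each minimal face of each piece.

**Definition 3.** *A gadget is $(\alpha,\varepsilon)$-accurate if $G_c\le H\le\alpha G_c+\varepsilon$ on $\Delta_c$. It is exact if it is $(1,0)$-accurate.*

**Lemma 1.** *With arbitrary gadgets in (3),*

$$\sup D=\min_{Y\in\Delta}\Big(\langle\phi,Y\rangle-\sum_cH_c(Y)\Big).$$

*For an energy with a single clique, the gadget is $(\alpha,\varepsilon)$-accurate if and only if $B(\alpha)-\varepsilon\le\sup D\le B(1)$ for all unary potentials.*

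*Proof.* For fixed $\mu$, thresholding and LP duality give $\max_\Lambda D=\min_{Y\in\Delta}(\langle\phi,Y\rangle-\sum_c\hat g^c_\mu(Y))$. The objective is continuous, convex in $Y$ and concave in $\mu$, and $\Delta$ is compact. The minimax theorem gives the formula. The second claim follows because conjugation reverses the order of closed concave functions and is an involution on them. ∎

For a single clique $B(1)=\min E$, so the condition $H\ge G_c$ only says that the dual is a valid lower bound. By Theorem 1, (2) is an $(\alpha,0)$-accurate cut gadget whenever its dictionary $\alpha$-covers all classes.

Let $R(P,L,\alpha)$ be the least $r$ such that every sparse potential with at most $P$ patterns and order at most $L$, over any label set, has an $(\alpha,0)$-accurate cut gadget with at most $r$ multipliers. With $0^0=1$, put

$$\beta(\alpha)=1+\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}.$$

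**Theorem 2.** *Let $P\ge2$. If $L\ge2^P-1$, then*

$$R(P,L,1)=2^P-P-1.$$

*For all $L\ge1$ and $\alpha\ge1$,*

$$\frac{\min\{L,\beta(\alpha)^P\}}{12P^7}-1\ \le\ R(P,L,\alpha)\ \le\ 37P^8\min\{L,\beta(\alpha)^P\}.$$

The next three subsections prove this theorem. We use two Chernoff bounds for a binomial variable $\xi$ with mean $\nu$ [10, Chapter 4]:

$$\Pr(|\xi-\nu|\ge\eta\nu)\le2e^{-\eta^2\nu/3}\quad(0<\eta<1),\qquad\Pr(\xi\ge h)\le2^{-h}\quad(h\ge6\nu).\tag{5}$$

We also need estimates for $q(s,t)=\binom st/\binom Pt$. This is the probability that a $t$-subset of $[P]$ lies in an $s$-subset when either of them is chosen uniformly. The following lemma is proved in the appendix.

**Lemma 2.** *Let $\alpha\ge1$ and $\beta=\beta(\alpha)$.*

*(i) If $2\le s\le P$ and $t=\min\{s,\lceil s/\alpha\rceil+1\}$, then $1/q(s,t)\le P^2(P+1)\beta^P$.*

*(ii) If $P\ge7$ and $\beta^P>P+1$, there are integers $b\ge1$ and $s$ with $\alpha b+1\le s\le P-1$ and $1/q(s,b)\ge\beta^P/(P^2(P+1))$.*

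### 3.3 Small dictionaries

Definition 1 is a fractional version of generating every set as a union of few members of a family. That problem goes back to Erdős and to Frein, Lévêque and Sebő; see Ellis and Sudakov [11]. For integer $\alpha$, the classical construction takes all subsets of $\alpha$ disjoint blocks and has about $\alpha2^{P/\alpha}$ members. For fractional covers, random sampling gives the base $\beta(\alpha)$.

**Theorem 3.** *For $P\ge2$ and $\alpha\ge1$, some dictionary with at most $37P^8\beta(\alpha)^P$ members $\alpha$-covers every subset of $[P]$.*

*Proof.* Let $N=\lceil36P^7\beta(\alpha)^P\rceil$. For each $t=2,\dots,P$, draw $N$ independent uniform $t$-subsets. The drawn sets form a dictionary of the stated size.

Fix $S$ of size $s\ge2$, take $t$ from Lemma 2(i), and write $q=q(s,t)$. The number of draws of size $t$ inside $S$ has mean $Nq\ge24P^4$. For $d\in S$, the number of these containing $d$ has mean $Nqt/s\ge24P^3$.

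Put $\eta=1/(2P)$. By (5), each count has relative error at least $\eta$ with probability at most $2e^{-2P}$. Over all $S$ there are at most $(P+1)2^P$ counts, and $2(P+1)2^Pe^{-2P}<1$. Fix an outcome in which all relative errors are smaller than $\eta$.

If $t=s$, then $S$ itself was drawn. Otherwise $s/t\le\alpha(t-1)/t\le\alpha(1-2\eta)$. Give each draw of size $t$ inside $S$ the weight $s/((1-\eta)Nqt)$. Every $d\in S$ receives weight at least one, and the total weight is at most

$$\frac{1+\eta}{1-\eta}\cdot\frac st\le\alpha\,\frac{(1+\eta)(1-2\eta)}{1-\eta}\le\alpha.\qquad∎$$

### 3.4 Lower bound for exact relaxations

The bound in this subsection holds for all gadgets, including those not representable by a cut.

**Lemma 3.** *Consider a gadget with $r$ multipliers and finite $H$. Let $m\mapsto Y(m)\in\Delta_c$ be affine on a ball around $m^0\in\mathbb R^n$. Suppose that the ordering of the coordinates of $Y(m)$, including ties, is constant on this ball. Then the set of supergradients of $H(Y(m))$ at $m^0$ has dimension at most $r$.*

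*Proof.* Since the ordering is fixed, $\ell_\mu(m)=\hat g_\mu(Y(m))$ is affine in $m$. Let $M^*$ be the convex set of $\mu$ minimizing $\ell_\mu(m^0)$. For $\mu\in M^*$,

$$\ell_\mu(m)+\ell_\mu(2m^0-m)=2H(Y(m^0)).$$

Both summands are convex in $\mu$ and their sum is constant, so both are affine on $M^*$. Hence $\mu\mapsto\nabla\ell_\mu$ is affine on $M^*$, and its image has dimension at most $r$. Since $H(Y(m))=\min_{\mu\in M_0}\ell_\mu(m)$, the supergradients at $m^0$ form the convex hull of the vectors $\nabla\ell_\mu$ with $\mu\in M_0\cap M^*$. ∎

A list of sets $S_i\subseteq[P]$ defines an *incidence potential*, provided that the patterns below are distinct. It has labels $\{0,1\}$ and one node for each $i$. Pattern $d\in[P]$ has label 1 at node $i$ exactly when $d\in S_i$.

**Theorem 4.** *An exact gadget needs at least $n-P$ multipliers for each of the following potentials.*

*(i) The incidence potential of a family $\mathcal S$ of $n$ distinct nonempty subsets of $[P]$ that includes all singletons, with $w_d=|\{S\in\mathcal S:d\in S\}|$.*

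*(ii) Any potential with $P$ patterns of unit weight and a family $\mathcal S$ of $n$ distinct classes, in which every node has two labels used by no pattern.*

*Proof.* Identify the patterns with $[P]$. Put $z^0_d=2^{-d-3}$ and $m^0_S=z^0(S)$ for $S\in\mathcal S$. The numbers $m^0_S$ are distinct and lie in $(0,1/8)$.

In case (i), define $Y(m)$ by $y_{S1}=m_S$ and $y_{S0}=1-m_S$.

In case (ii), put $y_{ik}=m_{S_{ik}}$ for the used labels. At node $i$, give one unused label a constant mass $\eta_i\in(1/4,1/3)$, with all $\eta_i$ distinct. Give a second unused label the remaining mass, and give any further labels zero. At $m^0$ the remaining masses $1-\eta_i-z^0([P])$ are distinct and exceed $1/2$.

In both cases Lemma 3 applies near $m^0$, and $z^0$ is feasible in (1) at $Y(m^0)$. Let

$$U=\Big\{u\in\mathbb R^{\mathcal S}_{\ge0}:\ \sum_{S\ni d}u_S=w_d\ \ \forall d\Big\}.$$

For $u\in U$ and $z$ feasible at $Y(m)$, we have $\sum_dw_dz_d=\sum_Su_Sz(S)\le\langle u,m\rangle$. Equality holds for $(z,m)=(z^0,m^0)$. Hence every $u\in U$ is a supergradient of $G_c(Y(m))=H(Y(m))$ at $m^0$.

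The set $U$ contains a strictly positive point. In (i) take $u_S=1$. In (ii) let $u_S$ be the fraction of nodes having $S$ as a class. Therefore $\dim U\ge n-P$, and Lemma 3 gives $r\ge n-P$. ∎

In case (ii), the dictionary of Theorem 1 is thus within $P$ of optimal for each individual potential. It is exactly optimal when all singletons are classes.

### 3.5 Lower bound for approximate relaxations

The dimension of a set of supergradients is not stable under approximation, so a different argument is needed. We use Tverberg's theorem [12]: any list of at least $(n-1)(r+1)+1$ points of $\mathbb R^r$ can be partitioned into $n$ parts whose convex hulls have a common point. It yields one multiplier vector that is good in many situations at once. We then show that a single cut function cannot have this property.

**Theorem 5.** *Let $P\ge2$, $L\ge1$, $\alpha\ge1$ and $0\le\varepsilon<1/4$, and put $\beta=\beta(\alpha/(1-4\varepsilon))$. There is a two-label potential of order at most $L$, with at most $P$ patterns of unit weight, for which every $(\alpha,\varepsilon)$-accurate cut gadget satisfies*

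$$r+1\ge(1-4\varepsilon)\,\frac{\min\{L,\beta^P\}}{12P^7}.$$

*Proof.* We may assume $\min\{L,\beta^P\}>12P^7$. Since $\beta\le2$, this forces $P\ge7$. Take $b$ and $s$ from Lemma 2(ii), applied to $\alpha/(1-4\varepsilon)$. Put

$$q=q(s,b),\qquad N=\lfloor L/P\rfloor,\qquad\delta=b/P,\qquad\kappa=\alpha b/s+4\varepsilon.$$

From $\alpha b\le(1-4\varepsilon)(s-1)$ we get

$$1-\kappa\ge(1-4\varepsilon)/P.\tag{6}$$

*Step 1: the potential.* Choose $N$ independent uniform cyclic orders of $[P]$. An *arc* of an order is a set of $s$ consecutive elements. Each order has $P$ arcs, and each element lies in exactly $s$ of them. Say that an order *catches* $T$ if one of its arcs contains $T$.

A fixed $b$-set is caught by a random order with probability at most $Pq$. There are fewer than $2^P$ such sets. By (5), we can fix the orders so that every $b$-set, and hence every larger set, is caught by at most

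$$h=\max\{6NPq,\ P\}$$

orders. Take the incidence potential of all $NP\le L$ arcs $S_i$, with unit weights. Its patterns are distinct because $1\le s<P$. Fix an $(\alpha,\varepsilon)$-accurate cut gadget for it.

Write $Y=(Y^1,Y^0)$ according to the label. For $m\in[0,1]^{NP}$ put

$$Y(m)=(m/2,\ \mathbf1-m/2),\qquad\gamma_\mu(m)=2\hat g_\mu(Y(m)).$$

This function is concave in $m$ and convex in $\mu$. It satisfies $\gamma_\mu(m)\ge2G_c(Y(m))\ge0$.

Let $e^d$ be the binary vector marking the nodes $i$ with $d\in S_i$. Giving mass $1/2$ to pattern $d$ is feasible in (1) at $Y(e^d)$. Thus

$$\gamma_\mu(e^d)\ge1\qquad\text{for all }d\text{ and all }\mu\in M.\tag{7}$$

*Step 2: a common multiplier.* Let $Q_j$ be the box of all $m\in[0,1]^{NP}$ with $m_i\le\delta$ at the $P$ nodes of order $j$. Let $m^j$ be its centre. Summing the label-1 constraints of (1) over these nodes gives $s\,G_c(Y(m^j))\le P\delta/4=b/4$. By accuracy, some $\mu_j\in M$ satisfies

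$$\gamma_{\mu_j}(m^j)\le\frac{\alpha b}{2s}+2\varepsilon=\frac\kappa2.$$

For $m\in Q_j$, nonnegativity and concavity give

$$\gamma_{\mu_j}(m)\le\gamma_{\mu_j}(m)+\gamma_{\mu_j}(2m^j-m)\le2\gamma_{\mu_j}(m^j)\le\kappa.$$

By Tverberg's theorem, $[N]$ splits into $n=\lceil N/(r+1)\rceil$ parts $J$ such that one point $\mu\in M$ lies in every $\operatorname{conv}\{\mu_j:j\in J\}$. Fix this $\mu$ and write $\gamma=\gamma_\mu$. Convexity in the multiplier gives, for every part $J$,

$$\gamma\le\kappa\quad\text{on }Q_J=\bigcap_{j\in J}Q_j.\tag{8}$$

Let $A$ be the maximum of $\gamma$ over binary vectors. For binary $m$ we have $\delta m\in Q_J$, so $\delta\gamma(m)\le\gamma(\delta m)\le\kappa<1$. Together with (7), this gives $1\le A\le P$.

*Step 3: a network.* Splitting the integral that defines $\hat g_\mu$ at $1/2$ gives

$$\gamma(m)=\int_0^1\Big(g_\mu([m>\tau],\mathbf1)+g_\mu(\mathbf0,\mathbf1-[m>\tau])\Big)d\tau=\int_0^1\gamma([m>\tau])\,d\tau.\tag{9}$$

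For binary $m$, the value $\gamma(m)$ is therefore the maximum over $Z,Z'$ of

$$\Gamma(v)=-f_\mu\big((m,\mathbf1),Z\big)-f_\mu\big((\mathbf0,\mathbf1-m),\mathbf1-Z'\big),\qquad v=(m,Z,Z').$$

As in roof duality [6], complementing all variables preserves submodularity. Thus $A-\Gamma$ is a quadratic submodular function with minimum zero. Represent it, up to a constant, by a network, and pass to the residual network of a maximum flow. This gives, for binary $v$,

$$A-\Gamma(v)=\sum_{p,p'}\rho_{pp'}\,v_p(1-v_{p'}),\qquad\rho_{pp'}\ge0.$$

Here $p,p'$ range over the coordinates of $v$, a source fixed at 1 and a sink fixed at 0. Thresholding and (9) show that every fractional $v$ with first block $m$ satisfies

$$\gamma(m)\ge A-\sum_{p,p'}\rho_{pp'}(v_p-v_{p'})_+.\tag{10}$$

By (7), for each $d$ there is a binary $v^d$ with first block $e^d$ and $\Gamma(v^d)\ge1$. Assign to each vertex $p$ the set $T_p=\{d:v^d_p=1\}$. The source receives $[P]$, the sink receives $\emptyset$, and the vertex $m_i$ receives $S_i$. Averaging over $d$ gives

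$$\sum_{p,p'}\rho_{pp'}\frac{|T_p\setminus T_{p'}|}{P}\le A-1.\tag{11}$$

*Step 4: a random fractional cut.* Choose one of the $n$ parts $J$ uniformly. Call a set $T$ *marked* if $|T|>b$ and some order in $J$ catches $T$. Each fixed set is marked with probability at most

$$h/n\le\pi:=(r+1)h/N.$$

Put $\psi(T)=b$ for marked sets and $\psi(T)=|T|$ otherwise. Then $\psi(T)\le|T|$. Also, $\psi$ is monotone under inclusion, since a subset of a marked set is either marked or of size at most $b$.

Set $v_p=\psi(T_p)/P$. The source and sink keep their values, because $s<P$. Every arc of an order in $J$ is marked, because $s>b$. Hence the first block of $v$ lies in $Q_J$.

We claim that for all $p,p'$,

$$\mathbb E\,(v_p-v_{p'})_+\le(1+\pi P)\,\frac{|T_p\setminus T_{p'}|}{P}.\tag{12}$$

If $T_p\subseteq T_{p'}$, both sides vanish by monotonicity. Otherwise $|T_p\setminus T_{p'}|\ge1$. When $T_{p'}$ is unmarked, $(v_p-v_{p'})_+\le|T_p\setminus T_{p'}|/P$. When it is marked, which has probability at most $\pi$, this quantity is at most 1. This proves (12).

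Combining (8), (10), (11) and (12),

$$\kappa\ge A-(1+\pi P)(A-1)=1-\pi P(A-1)\ge1-\pi P^2.$$

By (6), $\pi\ge(1-4\varepsilon)/P^3$. Therefore

$$r+1\ge(1-4\varepsilon)\frac{N}{hP^3}=(1-4\varepsilon)\min\Big\{\frac1{6P^4q},\ \frac N{P^4}\Big\}.$$

The theorem follows from $1/q\ge\beta^P/(2P^3)$ and $N\ge L/(2P)$. ∎

*Proof of Theorem 2.* The upper bounds follow from Theorem 1 and Lemma 1, using either the dictionary of classes or that of Theorem 3. Theorem 4(i), applied to all nonempty subsets of $[P]$, gives the exact lower bound. Theorem 5 with $\varepsilon=0$ gives the other lower bound. ∎

## 4 Examples

*One multiplier can close a large gap.* Take two labels, nodes $0,\dots,P$ and $P$ patterns of unit weight. Pattern $d$ has label 1 exactly at nodes $0$ and $d$. Let $\phi_0(1)=1$ and let all other unary terms vanish, so that $\min E=0$. Setting all variables to $1/2$ shows that the SMR bound is at most $(1-P)/2$. The dictionary $\{[P]\}$ adds the constraint $z([P])\le y_{01}$ and raises the bound to 0.

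*Few patterns on large cliques.* Three patterns need at most four additional multipliers, whatever the order and the number of labels. Consider 2500 nodes, 10 labels and 50 such potentials of order 500. The dual (3) reaches the CWD bound with at most 2700 variables. The count $K\sum_c|c|$ for CWD is 250000.

*Many patterns.* We have $\beta(1)=2$, $\beta(2)=5/4$ and $\beta(3)=31/27$. As $\alpha\to\infty$, $\ln\beta(\alpha)\sim1/(e\alpha)$. Let the order be unrestricted, and suppose that $\ln P=o(\ln r)$ and $\ln r=o(P)$. By Theorem 2, the best worst-case factor achievable with $r$ multipliers per clique is

$$(1+o(1))\,\frac{P}{e\ln r}.$$

By Theorem 5, allowing a fixed additive error below a quarter of the pattern weight still requires exponentially many multipliers in $P$.

## 5 Conclusion

Submodular relaxation with dictionaries reaches the CWD bound for every sparse potential and is still evaluated by one minimum cut. Its worst-case number of multipliers is optimal among clique-wise min-cut constructions. This holds exactly for the CWD bound itself, and up to a polynomial in the number of patterns for each approximation factor.

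We have not optimized the polynomial factors, and we make no claim about running time in practice. The lower bounds do not cover schemes in which different cliques share their additional multipliers. We also leave open whether Theorem 5, like Theorem 4, extends to submodular gadgets that are not cuts.

## Appendix: proof of Lemma 2

Put $a(x)=(x-1)^{x-1}/x^x$ and $a=a(\alpha)$, so that $\beta=1+a$. The function $a(x)$ decreases on $[1,\infty)$, since its logarithmic derivative is $\ln(1-1/x)$.

For $1\le j\le s$, a binomial variable with parameters $s$ and $j/s$ has mode $j$. It takes this value with probability $\binom sj a(s/j)^j$. Hence

$$\frac1{s+1}\le\binom sj\,a(s/j)^j\le1.\tag{13}$$

*(i)* Let $j=\lceil s/\alpha\rceil-1$. If $j\ge1$, then $s/j>\alpha$, and (13) gives $\binom sja^j\ge1/(P+1)$. This inequality also holds for $j=0$. Thus

$$1/q(s,j)\le(P+1)\binom Pja^j\le(P+1)\beta^P.$$

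For $l<s$ we have $q(s,l)/q(s,l+1)=(P-l)/(s-l)\le P$. Since $j<t\le j+2$ and $t\le s$, the claim follows.

*(ii)* The largest term of $\beta^P=\sum_j\binom Pja^j$ has index $b=\lfloor(P+1)a/(1+a)\rfloor$. Hence $\binom Pba^b\ge\beta^P/(P+1)>1$, and so $b\ge1$.

The weighted AM–GM inequality, with weights $1-1/\alpha$ and $1/\alpha$, gives

$$(2\alpha-1)a=(1-1/\alpha)^{\alpha-1}(2-1/\alpha)\le1.$$

Thus $\alpha a/(1+a)\le1/2$ and $\alpha b\le(P+1)/2$. Put $s=\lfloor\alpha b\rfloor+2$. Since $P\ge7$, we have $\alpha b+1\le s\le P-1$.

As $1\le(s-2)/b\le\alpha$, inequality (13) gives $\binom{s-2}b\le a^{-b}$. Each of the two increments of the upper index multiplies this coefficient by at most $P$, so $\binom sb\le P^2a^{-b}$. Consequently

$$\frac1{q(s,b)}\ge\frac{\binom Pba^b}{P^2}\ge\frac{\beta^P}{P^2(P+1)}.\qquad∎$$
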